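# A CYCLE IS A CERTIFICATE: THE THRESHOLD BETWEEN PARITY DIMENSION AND DS DIMENSION, WITHOUT COUNTING OR COMPUTATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A finite nonempty set of patterns is a *pseudo-cube* if no line parallel to a coordinate axis meets it in exactly one point. An *even certificate* for it is a nonzero $\mathbb{F}_2$-weighting of its points with sum zero on every such line. The first notion defines the DS dimension of a function class, and the second defines Li's parity dimension. Korea Superintelligence Labs showed by a dimension count that a pseudo-cube on at most two coordinates always has an even certificate, and by a machine-checked example with 24 points that this fails on three.

We give simpler proofs of both theorems at full strength. On two coordinates a pseudo-cube is a graph without leaves, and *any cycle of that graph is a certificate*. On three coordinates, the 24-point example turns out to be a stack of four hexagons, and four further fibres then show that it is minimal and has no certificate. The proofs use only the definitions.

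## 1. Introduction

**Two conditions on fibres.** Let $\mathcal{Y}$ be a label set, $D$ a finite set of coordinates, and $V \subseteq \mathcal{Y}^D$ a finite set. For $x \in D$, agreement outside $x$ is an equivalence relation on $V$. Its classes are the *fibres* of $V$ in direction $x$. We call $V$ a *pseudo-cube* if it is nonempty and all its fibres, in all directions, have at least two points. An *even certificate* for $V$ is a nonzero function $\eta : V \to \mathbb{F}_2$ such that

$$\sum_{v \in F} \eta(v) = 0 \qquad \text{for every fibre } F \text{ of } V. \tag{1}$$

For a class $\mathcal{H} \subseteq \mathcal{Y}^{\mathcal{X}}$, the *DS dimension* $\mathrm{DSdim}(\mathcal{H})$ of Daniely and Shalev-Shwartz [2] is the supremum of $|D|$ over the finite $D \subseteq \mathcal{X}$ for which the trace $\mathcal{H}|_D$ contains a pseudo-cube. Li's *parity dimension* $\mathrm{ParDim}(\mathcal{H})$ [6] is the supremum of $|D|$ over those $D$ for which $\mathcal{H}'|_D$ has an even certificate for some finite nonempty $\mathcal{H}' \subseteq \mathcal{H}$. Both are $0$ for the empty class.

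**What is known.** Li showed that $\mathrm{ParDim} \le \mathrm{DSdim}$ and that the two can differ. The paper [5] located the first dimension in which they do. Its main theorem, Theorem 1.1 below, is proved there in four steps:

1. Bound the number of fibres in each direction by $|V|/2$.
2. Form the linear map that records all fibre sums but one.
3. Compare the sizes of its domain and target to get a nonzero kernel vector.
4. Recover the omitted equation by computing the total weight in two ways.

The sharpness statement, Theorem 1.2, rests there on machine checks of a 23-edge spanning tree and of 24 single-point deletions. We know of no other written proof of either statement.

**Results.** We reprove both.

**Theorem 1.1** ([5, Theorem 1.1]; here Theorem 3.1 and Corollary 3.2)**.** *Over any label set, a pseudo-cube on at most two coordinates has an even certificate. Hence every class $\mathcal{H}$ satisfies $\mathrm{ParDim}(\mathcal{H}) \ge \min(\mathrm{DSdim}(\mathcal{H}), 2)$, and its two dimensions coincide if $\mathrm{DSdim}(\mathcal{H}) \le 2$.*

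The four steps are replaced by one: walk until a vertex repeats. This needs no inequality and no linear map, and it writes the certificate down. Cycles also explain the example in dimension three.

**Theorem 1.2** ([5, Theorem 1.2]; here Theorem 4.1)**.** *The 24-point set $S$ of Table 1 is a pseudo-cube on three coordinates. None of its proper subsets is a pseudo-cube, and none of its subsets has an even certificate.*

The statements and the set $S$ belong to [5], and the graph theory is classical. The contribution of this note is the shorter route, including the description of $S$ by four permutations.

**Organisation.** §2 describes the graph of a set of pairs and the support of a certificate. §3 proves the main theorem and §4 its sharpness. §5 gives the sources of the ideas, and §6 states what the proofs depend on.

## 2. Preliminaries

**The graph of a set of pairs.** Given a finite $V \subseteq \mathcal{Y} \times \mathcal{Y}$, regard each $(a,b) \in V$ as an edge joining a left copy of $a$ to a right copy of $b$. These edges and their ends form a finite simple bipartite graph $G(V)$. Two points share a fibre exactly when, as edges, they share an end. So *the fibres of $V$ are the sets of edges at the vertices of $G(V)$*.

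**Supports.** On any number of coordinates, the fibres of a subset $T \subseteq V$ are the nonempty intersections of $T$ with the fibres of $V$. The support of an even certificate is nonempty, and by (1) it meets no fibre in exactly one point. So *the support of an even certificate is a pseudo-cube*. In particular $\mathrm{ParDim} \le \mathrm{DSdim}$.

## 3. Below dimension three a cycle suffices

**Theorem 3.1.** *If $|D| \le 2$, every pseudo-cube $V \subseteq \mathcal{Y}^D$ has an even certificate.*

*Proof.* Let $|D| = 2$. Every vertex of $G(V)$ has degree at least two, so we can start along any edge and keep walking, never leaving a vertex by the edge on which we arrived. The graph is finite, so some vertex repeats, and the first repetition closes a cycle $C \subseteq V$. Each vertex lies on zero or two edges of $C$. Hence $\eta = 1_C$ satisfies (1).

If $|D| = 1$, then $V$ is a single fibre, and we take the indicator of two of its points. If $D = \emptyset$, there are no fibres, and we take $\eta = 1$. ☐

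**Corollary 3.2.** *Every class $\mathcal{H}$ satisfies*

$$\min(\mathrm{DSdim}(\mathcal{H}), 2) \;\le\; \mathrm{ParDim}(\mathcal{H}) \;\le\; \mathrm{DSdim}(\mathcal{H}).$$

*In particular the two dimensions are equal when $\mathrm{DSdim}(\mathcal{H}) \le 2$.*

*Proof.* The upper bound was shown in §2. Let $d$ be the left-hand side; there is nothing to prove if $d = 0$. Otherwise take a pseudo-cube $Q \subseteq \mathcal{H}|_E$ with $|E| \ge d$, and a set $D \subseteq E$ of size $d$. Two points that differ exactly at $x \in D$ still do so after restriction to $D$, so $Q|_D$ is a pseudo-cube. Being finite, it is the trace of a finite nonempty subclass of $\mathcal{H}$, and Theorem 3.1 gives it a certificate. ☐

This completes the proof of Theorem 1.1.

*Remark* 3.3. The proof gives a little more. The cycle $C$ has even length because $G(V)$ is bipartite. Weighting its edges alternately by $+1$ and $-1$ makes every fibre sum vanish over $\mathbb{Z}$, so Theorem 3.1 holds with any field in place of $\mathbb{F}_2$.

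## 4. The 24-point witness is four hexagons

Identify $\{0,1,2\}$ with $\mathbb{Z}/3\mathbb{Z}$, and consider its four permutations

$$\pi_0(a) = a + 2, \qquad \pi_1(a) = -a, \qquad \pi_2(a) = 1 - a, \qquad \pi_3(a) = a.$$

Put

$$S = \{\, (a,b,c) \in \{0,1,2\}^2 \times \{0,1,2,3\} \;:\; b \ne \pi_c(a) \,\}.$$

Table 1 writes this out. Its last three columns agree with [5, Table 1], so $S$ is the set considered there.

| | $(\pi_0(a), \dots, \pi_3(a))$ | $b=0$ | $b=1$ | $b=2$ |
|---|---|---|---|---|
| $a=0$ | $(2,0,1,0)$ | $\{0,2\}$ | $\{0,1,3\}$ | $\{1,2,3\}$ |
| $a=1$ | $(0,2,0,1)$ | $\{1,3\}$ | $\{0,1,2\}$ | $\{0,2,3\}$ |
| $a=2$ | $(1,1,2,2)$ | $\{0,1,2,3\}$ | $\{2,3\}$ | $\{0,1\}$ |

TABLE 1. The fibres of $S$ in the third direction: the entry at $(a,b)$ is $\{c : \pi_c(a) \ne b\}$.

**Theorem 4.1.** *The set $S$ is a pseudo-cube with 24 points, and it contains no other pseudo-cube. No subset of $S$ has an even certificate.*

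*Proof.* Call the points of $S$ with a given third coordinate $c$ a *layer*. As a set of pairs $(a,b)$, a layer has as its graph $K_{3,3}$ with a perfect matching removed, which is a hexagon. So $|S| = 4 \cdot 6$, and the fibres in the first two directions are the pairs of consecutive edges of the hexagons. The fibres in the third direction have at least two points by Table 1. Thus $S$ is a pseudo-cube.

Let $T \subseteq S$ be a pseudo-cube. If $T$ contains one point of a two-point fibre of $S$, it must contain the other. Going round the hexagons, we see that $T$ is a union of layers. The entries $\{0,1\}$, $\{0,2\}$ and $\{2,3\}$ of Table 1 are two-point fibres linking all four layers. As $T$ is nonempty, $T = S$.

If a subset of $S$ had an even certificate, its support would be a pseudo-cube, hence all of $S$. The sum over the three-point fibre $\{0,1,3\}$ would then be $1$, contrary to (1). ☐

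Viewed as a class on a three-point domain, $S$ therefore has DS dimension $3$ and parity dimension at most $2$, and so exactly $2$ by Corollary 3.2. The constant $2$ in Theorem 1.1 cannot be raised.

## 5. Relation to earlier work

The closest work is [5], which raised the threshold question and proved Theorems 1.1 and 1.2. In graph language, its count shows that the cycle space of $G(V)$ has positive dimension. Our proof exhibits a cycle instead. The idea in §4 of propagating membership along two-point fibres and finishing with an odd fibre is also taken from [5]. The hexagons take the place of the spanning tree that [5] leaves to its formal development. Applying the propagation to pseudo-cubes, rather than to supports of certificates, removes the separate check of minimality.

None of the ingredients of §3 is new. Brukhim, Carmon, Dinur, Moran and Yehudayoff [1, §2.1] identify two-dimensional pseudo-cubes with bipartite graphs without leaves. Li [6, Appendix D, Lemma D.1] uses the facts that a forest contains no such pseudo-cube and that projections preserve pseudo-cubes, in order to bound the DS dimension of an example. The support argument of §2 is the one behind [6, Corollary 3.4]. That a cycle has even degree at every vertex is the starting point of the theory of the cycle space [3, §1.9]. Closed paths that alternate between two coordinate directions have long been used in the study of sums $f(x) + g(y)$, for instance by Diliberto and Straus [4]. What we point out is that these familiar facts already yield the main theorem of [5].

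## 6. Verification

Every step of the proofs appears in §§2–4, and the references serve only for attribution. The only calculation is the evaluation of four permutations of three symbols in Table 1. The proofs have not been formalised in a proof assistant. The paper [5] also verifies Li's rollout example and reports an exhaustive search showing that 24 is the least size of a three-dimensional witness. Those results are not part of Theorems 1.1 and 1.2, and we neither use nor reprove them.
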